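# Entropy Rate Estimation for Markov Chains without Mixing: The Role of the Range

Claude

*Autonomous unpublished manuscript*

***Abstract*—The 2KL method estimates the entropy rate of a continuous-state Markov chain by the difference of two nearest neighbor entropy estimates. It was designed for ergodic chains. We ask what it computes when the chain has not mixed, or has no stationary distribution. We show that it estimates the conditional entropy averaged along the observed path, with an error controlled by the number $R$ of unit cubes visited in $N$ steps. For a bounded kernel that has bounded steps and is Hölder in $L^1$ with exponent $s\le 1$, the mean square error in dimension $d$ is $O((R/N)^{2s/(s+2d)})$. No stationarity, mixing or recurrence is assumed. Over this class, the rate is minimax optimal up to a factor $\ln^4N$, and uniformly consistent estimation is possible if and only if $R/N\to0$. The upper bound extends, with a smaller exponent, to steps with polynomial tails. In particular, the 2KL method is consistent for every recurrent random walk that satisfies these tail and smoothness conditions.**

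## I. Introduction

The entropy rate of a Markov chain measures the uncertainty of the next state given the present one. For continuous state spaces, Zhao and Lai [1] proposed two estimators built on the Kozachenko-Leonenko (KL) entropy estimator [2]. Their 2KL method subtracts the KL estimate for single states from the KL estimate for consecutive pairs. Their Bin-KL method applies the KL estimator within bins. They bounded the error of the second method for Lipschitz kernels bounded away from zero on a compact set, and left the first without analysis.

The four test chains in [1] are random walks reduced modulo one. The 2KL method, unlike Bin-KL, can still be run if this reduction is omitted. The walk then still has an entropy rate. However, it has no stationary distribution, so neither of the two entropies that the method is meant to estimate exists. Does the difference still converge to the right value? More generally, which property of the chain does the method need?

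Existing results do not answer this question. For independent samples from an $s$-Hölder density on a $D$-dimensional torus, $s\le2$, the root mean square error of the KL estimator is $O(N^{-s/(s+D)}\ln N+N^{-1/2})$ [3], which is nearly minimax optimal [4]. In [5], its bias was bounded by Poisson approximation for stationary processes under a $\psi$-type mixing condition. For finite alphabets, [6] found the sample complexity of entropy rate estimation for stationary reversible chains, under conditions on the relaxation time.

Mixing can be avoided in other problems. Examples are the estimation of the kernel under suitable losses [7], [8] and kernel regression for null recurrent chains [9]. Closest to our question is [10]. For processes with stationary centered increments, it argued heuristically, and observed numerically, that the growth of the two entropies cancels in their difference. It gave no consistency proof.

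In this paper, we show that the relevant property is the size of the range of the path. Our contributions are as follows.

1. Under tail and smoothness conditions on the kernel alone, we bound the error of the 2KL method by a negative power of the number of samples per visited unit cube (Theorem 1).
2. For bounded steps, we prove a minimax lower bound that matches up to logarithmic factors, for every size of the range (Theorem 2).
3. We deduce consistency for recurrent random walks, and show that on bounded state spaces a mixing time $\tau$ only adds $O(\tau/N)$ to the mean square error (Corollaries 1 and 2).
4. Under the assumptions of [1], we obtain the mean square error $O(N^{-1/d}+N^{-1}\ln^2N)$ (Theorem 3). This supplies the analysis left open there, and improves on the bound for Bin-KL when $d\le2$.

We know of no earlier convergence rate for a nearest neighbor entropy rate estimator that is free of both stationarity and mixing.

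## II. Preliminaries

Let $X_0,X_1,\ldots$ be a time homogeneous Markov chain on a Borel set $S\subset\mathbb R^d$, with an arbitrary initial distribution. Given $X_i=x$, the next state has probability density function (pdf) $p(x,\cdot)$. We set $p=0$ outside $S\times S$. We observe $X_1,\ldots,X_{N+1}$.

Write $h(f)=-\int f\ln f$. A path says nothing about the kernel in regions that it has not approached, so we take as our target

$$H_N=\frac1N\sum_{i=1}^N h(p(X_i,\cdot)).\tag{1}$$

For an ergodic chain with stationary pdf $\pi$, $H_N$ converges to the entropy rate $\bar h=\int\pi(x)h(p(x,\cdot))dx$. For a random walk with step pdf $q$, $H_N$ equals the entropy rate $h(q)$ for every $N$.

The *range* $R_N$ is the number of cubes $z+[0,1)^d$, $z\in\mathbb Z^d$, that contain at least one of $X_1,\ldots,X_N$. With $\|Y\|=(\mathbb EY^2)^{1/2}$, define the *effective sample size*

$$n=N/\|R_N\|\in[1,N].\tag{2}$$

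Distances are Euclidean, $B(v,r)$ is a closed ball, and $c_D$ is the volume of the unit ball of $\mathbb R^D$. Constants hidden in $\lesssim$ depend only on $d$, the number of neighbors $k$, and the quantities in the assumptions.

## III. The 2KL Method without Stationarity

Fix $k\geq1$, let $N>k$, and put $Z_i=(X_i,X_{i+1})$. Let $\epsilon_{X_i}$ be the distance from $X_i$ to its $k$-th nearest neighbor among the other points of $X_1,\ldots,X_N$. Define $\epsilon_{Z_i}$ likewise from $Z_1,\ldots,Z_N$. The 2KL estimator is

$$\hat h=\ln\frac{c_{2d}}{c_d}+\frac1N\sum_{i=1}^N\left(2d\ln\epsilon_{Z_i}-d\ln\epsilon_{X_i}\right).\tag{3}$$

Compared with [1], we discard the initial state and use equally many states and pairs, so that the digamma terms cancel. The coefficient $2d$ is the dimension of $Z_i$; it is printed as $d$ in [1, eq. (5)].

We treat both halves of (3) together. For $\ell\in\{1,2\}$, let $U_i=(X_i,\ldots,X_{i+\ell-1})$ and $D=\ell d$. Let $\theta_i=c_D\epsilon_{U_i}^D$ be the volume of the nearest neighbor ball. Given $\mathcal F_{i-1}=\sigma(X_0,\ldots,X_{i-1})$, the pdf of $U_i$ is

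$$f_i(x)=p(X_{i-1},x)\quad(\ell=1),\qquad f_i(x,y)=p(X_{i-1},x)p(x,y)\quad(\ell=2).$$

In place of a stationary pdf, we use the random intensity $F=\sum_{i=1}^Nf_i$, an unweighted version of the soft local time of [11]. With $\psi$ the digamma function, define

$$T_\ell=\frac1N\sum_{i=1}^N\left[\ln\big(\theta_iF(U_i)\big)-\psi(k)\right].$$

The function $F/N$ need not converge. However, the intensity of the pairs is exactly the intensity of the states multiplied by $p(x,y)$. Therefore

$$\hat h=-\frac1N\sum_{i=1}^N\ln p(X_i,X_{i+1})+T_2-T_1.\tag{4}$$

The first term is within $O(N^{-1/2})$ of $H_N$ by a martingale argument. The main task is to bound $T_1$ and $T_2$.

## IV. Convergence Analysis

**Assumption 1.** *There are $\kappa,s\in(0,1]$ and $L<\infty$ such that:*

*(a) $p(x,y)\le w(|x-y|)$, where $w:[0,\infty)\to[0,\infty)$ is nonincreasing and $\int_{\mathbb R^d}w(|z|)^{1-\kappa}dz<\infty$, with the convention $0^0=0$;*

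*(b) for all $x,x'\in S$ and $z\in\mathbb R^d$,*

$$\int|p(x,y)-p(x',y+z)|\,dy\le L\left(|x-x'|^s+|z|^s\right).$$

Condition (a) with $\kappa=1$ says that the kernel and the steps are bounded. Gaussian tails allow every $\kappa<1$, and a tail $|z|^{-\beta}$ with $\beta>d$ allows every $\kappa<1-d/\beta$. Condition (b) measures smoothness in $L^1$, so the kernel may vanish and may have jumps. All four test chains of [1] satisfy the assumption with $s=\kappa=1$, although three of them have discontinuous kernels. The assumption permits reducible, periodic and transient chains.

**Theorem 1.** *Under Assumption 1, for every initial distribution and every $N>k$,*

$$\mathbb E[(\hat h-H_N)^2]\lesssim n^{-2\gamma},\qquad \gamma=\frac{s\kappa}{s+2d\kappa}.\tag{5}$$

*In particular, $\hat h-H_N\to0$ in mean square whenever $R_N/N\to0$ in probability.*

The proof is in Appendix A. Its main idea is that nearest neighbor distances depend only on the positions of the samples at a very small scale. Given the states just before and after it, a sample can be redrawn without changing the rest of the path. This changes only a bounded number of terms of $F$, however slowly the chain mixes. From this we derive an approximate form of the Mecke formula, which characterizes Poisson processes. Stein's method then shows that the small nearest neighbor balls are distributed as in a Poisson process of intensity $F$. The range is needed only to show that few balls are large.

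For $\kappa=1$, the exponent $\gamma=s/(s+2d)$ is the one in [3] for independent samples in dimension $2d$. Thus the dependence enters the bound only by replacing $N$ with $n$. The next theorem shows that no estimator avoids this replacement.

Let $\mathcal P_{N,R}$ be the class of chains that satisfy Assumption 1 with $\kappa=1$ and $w=L\mathbf 1_{[0,L]}$, and have $R_N\le R$ almost surely.

**Theorem 2.** *Let $s\in(0,1]$, and let $L$ exceed a constant depending only on $d$. There is $N_0$ such that for all $N\ge N_0$ and $2\le R\le N$,*

$$\frac{(R/N)^{\frac{2s}{s+2d}}}{\min\{N/R,\ln N\}^4}\lesssim\inf_{\hat H}\sup_{\mathcal P_{N,R}}\mathbb E[(\hat H-H_N)^2]\lesssim(R/N)^{\frac{2s}{s+2d}},\tag{6}$$

*where the infimum is over all estimators based on $X_1,\ldots,X_{N+1}$. The 2KL method attains the upper bound.*

The proof is in Appendix B. The left side of (6) is bounded away from zero when $N/R$ is bounded. Hence, for a sequence $R=R(N)$, a uniformly consistent estimator exists if and only if $R/N\to0$. Whenever one exists, the 2KL method is one, and it needs no knowledge of $R$, $s$ or $L$.

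## V. Examples

The results of this section are proved in Appendix C.

### A. Random Walks

**Corollary 1.** *Let $p(x,y)=q(y-x)$ on $\mathbb R^d$ satisfy Assumption 1, and let $\Gamma_N=\sum_{j=0}^N\mathbb P(|X_j-X_0|\le1)$. Then*

$$\mathbb E[(\hat h-h(q))^2]\lesssim\Gamma_N^{-2\gamma}.$$

*In particular, the 2KL method is consistent if the walk is recurrent.*

For centered steps with finite variance, the local limit theorem gives $\Gamma_N\asymp\sqrt N$ for $d=1$ and $\Gamma_N\asymp\ln N$ for $d=2$, with constants depending on $q$. Consider the first two test chains of [1], which have centered uniform steps, without the reduction modulo one. The mean square error is $O(N^{-1/3})$ on the line and $O((\ln N)^{-2/5})$ in the plane. The corollary also covers the Cauchy walk on the line.

Some condition on the walk is needed. If $d=1$ and the steps are uniform on $[1,2]$, then $h(q)=0$. But $\epsilon_{Z_i}\ge\epsilon_{X_i}\ge1$, so $\hat h\ge\ln(\pi/2)$ for every $N$.

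### B. Slowly Mixing Chains

**Corollary 2.** *Let $S$ be bounded and let Assumption 1 hold. Suppose that, from every starting point, the law of $X_\tau$ is within total variation distance $1/4$ of a stationary distribution. Then, with a constant that may depend on the diameter of $S$ but not on $\tau$,*

$$\mathbb E[(\hat h-\bar h)^2]\lesssim N^{-\frac{2s}{s+2d}}+\frac\tau N.$$

Treating the path as $N/\tau$ independent samples would suggest the much larger error $(\tau/N)^{2s/(s+2d)}$. In fact, the order of the bound does not change until $\tau$ exceeds $N^{(2d-s)/(2d+s)}$.

### C. Kernels Bounded Away from Zero

The following conditions are those of [1], with finite surface area expressed through translations.

**Theorem 3.** *Let $S$ be compact, with $\mathrm{vol}(S\triangle(S+z))\le A_S|z|$ for all $z$. Suppose that, for some $\alpha,r_0>0$, $\mathrm{vol}(B(x,r)\cap S)\ge\alpha c_dr^d$ for all $x\in S$ and $r\le r_0$. Let $p$ be Lipschitz and at least $f_L>0$ on $S\times S$. Then*

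$$\mathbb E[(\hat h-\bar h)^2]\lesssim N^{-1/d}+N^{-1}\ln^2N.$$

Table I compares this with the bound for the Bin-KL method.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Bin-KL [1] | $N^{-2/3}\ln^2N$ | $N^{-1/2}\ln^2N$ | $N^{-1/d}$ |
| 2KL (Theorem 3) | $N^{-1}\ln^2N$ | $N^{-1/2}$ | $N^{-1/d}$ |

TABLE I. Upper bounds on the mean square error under the assumptions of [1].

## VI. Conclusion

Under tail and smoothness conditions on the kernel, the 2KL method estimates the conditional entropy along any path of sublinear range. For bounded steps, this condition is necessary in the minimax sense, and the method is rate optimal up to logarithmic factors. Closing the logarithmic gap, and finding the optimal rate for heavy tailed steps, remain open.

## Appendix A: Proof of Theorem 1

### A. Basic Bounds

Suppose that $\xi_i$ is $\mathcal F_{i+3}$-measurable, with values in a Hilbert space, and that $\mathbb E|\xi_i|^2\lesssim1$. Then

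$$\mathbb E\Big|\sum_{i=1}^N\big(\xi_i-\mathbb E[\xi_i|\mathcal F_{i-1}]\big)\Big|^2\lesssim N,\tag{7}$$

because terms whose indices differ by at least four are orthogonal.

By Assumption 1(a), $\int p(x,y)\ln^2p(x,y)dy\lesssim\int w^{1-\kappa}\lesssim1$. Thus $h(p(x,\cdot))$ is bounded, and the martingale differences $-\ln p(X_i,X_{i+1})-h(p(X_i,\cdot))$ have bounded variance. By (4),

$$\|\hat h-H_N\|\lesssim\|T_1\|+\|T_2\|+N^{-1/2}.\tag{8}$$

Fix $\ell$ from now on. For a volume $\theta>0$, let $r$ be the radius with $c_Dr^D=\theta$. Let $Q(\lambda)=e^{-\lambda}\sum_{j<k}\lambda^j/j!$, and define

$$A_1(\theta)=\frac1N\sum_i\mathbf 1(\theta_i>\theta),\qquad A_2(\theta)=\frac1N\sum_iQ(\theta F(U_i)),\qquad\Delta=A_1-A_2.$$

The function $Q$ is the survival function of a Gamma$(k,1)$ variable, whose logarithm has mean $\psi(k)$. Since $\theta_i$ and $F(U_i)$ are almost surely positive,

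$$T_\ell=\int_0^\infty\Delta(\theta)\frac{d\theta}\theta,\qquad\text{so}\qquad\|T_\ell\|\le\int_0^\infty\|\Delta(\theta)\|\frac{d\theta}\theta.\tag{9}$$

We need two more facts. First, $p$ is bounded. Conditioning on the past of each of the $\ell$ states of $U_j$ in turn gives

$$\mathbb P(|U_j-U_i|\le2r\mid\mathcal F_{i-1})\lesssim\theta\qquad(j>i).\tag{10}$$

Second,

$$\int|f_i(u+z)-f_i(u)|du\le3L|z|^s.\tag{11}$$

For $\ell=1$ this follows directly from Assumption 1(b). For $\ell=2$, write $z=(z_1,z_2)$, $a=p(X_{i-1},x)$ and $a'=p(X_{i-1},x+z_1)$. The integral over $y$ is at most $|a-a'|+2L|z|^s\min(a,a')$, because $\min(a,a')>0$ only if $x,x+z_1\in S$. Integrating over $x$ gives (11).

### B. An Approximate Mecke Formula

Let $\mathcal G_i$ be generated by all states of the chain except those in $U_i$. By the Markov property, the pdf of $U_i$ given $\mathcal G_i$ is

$$b_i(u)=\frac{f_i(u)\,p(u_\ell,X_{i+\ell})}{p^{(\ell+1)}(X_{i-1},X_{i+\ell})},$$

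where $u_\ell$ is the last state in $u$ and $p^{(j)}$ is the $j$-step kernel. Put $\tilde F=\sum_{i=1}^Nb_i$.

**Lemma 1.** *$\mathbb E\int b_i^2\lesssim1$ and $\mathbb E\int(\tilde F-F)^2\lesssim N$.*

*Proof.* The numerator of $b_i$ is a product of $\ell+1\le3$ transition densities along a path from $X_{i-1}$ to $X_{i+\ell}$. It is therefore at most $w(0)^\ell w(|X_{i+\ell}-X_{i-1}|/3)$. The denominator is the pdf of $X_{i+\ell}$ given $X_{i-1}$, and cancels when we take the expectation. Since $\int b_i=1$,

$$\mathbb E\int b_i^2\le\mathbb E\,\operatorname{ess\,sup} b_i\le w(0)^\ell\int w(|z|/3)dz\lesssim1.$$

By the tower property, $\mathbb E[b_i|\mathcal F_{i-1}]=f_i$. The second claim is (7) in $L^2(\mathbb R^D)$. ∎

Let $W(v)=\sum_{j=1}^N\mathbf 1(|U_j-v|\le r)$. Call a function $g(m,\lambda)$ of an integer $m\ge0$ and a real $\lambda\ge0$ *admissible* if

$$|g|\lesssim\min(1,m+\lambda),\qquad|g(m+1,\lambda)-g(m,\lambda)|\lesssim\frac1{1+m},\qquad|\partial_\lambda g|\lesssim\frac1{1+\lambda}.$$

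The next lemma is a mean square analogue of the formulas of Mecke [12] and Nguyen and Zessin [13]. Its second step uses the deletion argument of Rogers and Wagner [14].

**Lemma 2.** *If $g$ is admissible, $\theta\le1$ and $|z|\le r$, then*

$$\Big\|\sum_{i=1}^Ng\big(W(U_i+z)-1,\theta F(U_i+z)\big)-\int F(u)\,g\big(W(u+z),\theta F(u+z)\big)du\Big\|\lesssim\sqrt N+N\sqrt\theta.$$

*Proof.* For a set of indices $J$, let $W^J$ and $F^J$ be the sums defining $W$ and $F$ with the terms in $J$ omitted. Put

$$\varphi^J(u)=g\big(W^J(u+z),\theta F^J(u+z)\big),\qquad\varphi=\varphi^\emptyset,\qquad J_i=\{j:|j-i|\le2\}.$$

If $J\supset J_i$, the random function $\varphi^J$ is $\mathcal G_i$-measurable. We pass from the sum to the integral in four steps.

*Step 1: removing neighbors in time.* The function $g$ is Lipschitz in both arguments and the $f_j$ are bounded. So the $i$-th term of the sum differs from $\varphi^{J_i}(U_i)$ by at most a constant times

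$$\theta+\sum_{0<|j-i|\le2}\mathbf 1(|U_j-U_i|\le2r).$$

By (7) and (10), the sum of these errors has norm $\lesssim N\theta+\sqrt N$.

*Step 2: redrawing one sample.* Let $Y_i=\varphi^{J_i}(U_i)-\int b_i\varphi^{J_i}$. For $|i-j|>2$, define $Y_{ij}$ in the same way with $J_i\cup J_j$ in place of $J_i$. Both $Y_i$ and $Y_{ij}$ have conditional mean zero given $\mathcal G_i$. Moreover, $Y_{ij}$ is $\mathcal G_j$-measurable, because $U_i$ and $b_i$ involve only $X_{i-1},\ldots,X_{i+2}$. Hence $\mathbb EY_{ij}Y_j=\mathbb EY_iY_{ji}=\mathbb EY_{ij}Y_{ji}=0$, and

$$\mathbb EY_iY_j=\mathbb E(Y_i-Y_{ij})(Y_j-Y_{ji}).$$

The $Y_i$ are bounded, and conditional centering does not increase second moments. Therefore

$$\mathbb E\Big(\sum_iY_i\Big)^2\lesssim N+\sum_i\mathbb E\sum_{j:|j-i|>2}\left(\varphi^{J_i}(U_i)-\varphi^{J_i\cup J_j}(U_i)\right)^2.\tag{12}$$

Fix $i$, and let $m=W^{J_i}(U_i+z)$ and $\lambda=\theta F^{J_i}(U_i+z)$. Omitting $J_j$ as well lowers $m$ by some $m_j\le5$ and lowers $\lambda$ by some $\lambda_j\lesssim1$. By admissibility, the $j$-th difference in (12) is at most a constant times

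$$\frac{m_j}{1+m}+\frac{\lambda_j}{1+\lambda}$$

in absolute value. Each index lies in at most five sets $J_j$, so $\sum_jm_j\le5m$ and $\sum_j\lambda_j\le5\lambda$. Thus the inner sum in (12) is bounded, and $\|\sum_iY_i\|\lesssim\sqrt N$.

*Step 3: restoring the omitted terms.* We have $|\varphi^{J_i}-\varphi|\lesssim\theta$ outside a union of at most five balls of volume $\theta$, and $|\varphi^{J_i}-\varphi|\lesssim1$ everywhere. By the Cauchy-Schwarz inequality,

$$\int b_i|\varphi^{J_i}-\varphi|\lesssim\theta+\Big(\theta\int b_i^2\Big)^{1/2}.$$

Lemma 1 gives $\|\sum_i\int b_i\varphi^{J_i}-\int\tilde F\varphi\|\lesssim N\sqrt\theta$.

*Step 4: replacing $\tilde F$ by $F$.* On every path, $\int\varphi^2\lesssim\int(W+\theta F)=2N\theta$. The Cauchy-Schwarz inequality and Lemma 1 give $\|\int(\tilde F-F)\varphi\|\lesssim N\sqrt\theta$. ∎

### C. Small Balls

The function $\Phi(m,\lambda)=\mathbf 1(m<k)-Q(\lambda)$ is admissible. We use the solution of Chen's Stein equation [15] for it.

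**Lemma 3.** *There is an admissible function $G$ with $G(m,0)=0$ and $|G(m,\lambda)|\lesssim\mathbf 1(m<k)+(1+\lambda)^{-1}$ such that*

$$\lambda G(m,\lambda)-mG(m-1,\lambda)=\lambda\Phi(m,\lambda),\tag{13}$$

*where the second term is zero for $m=0$.*

*Proof.* For $\lambda>0$, the function $G(m,\lambda)=m!\,\lambda^{-m}\sum_{j\le m}\Phi(j,\lambda)\lambda^j/j!$ solves (13).

For $m<k$, it is a fixed linear combination of the functions $(1-Q(\lambda))\lambda^{-j}$ with $0\le j<k$. Since $1-Q$ has a zero of order $k$ at the origin, each of them is $O(\min(1,\lambda))$ and has derivative $O((1+\lambda)^{-2})$.

For $m\ge k$, the integral formula for the Poisson tail gives

$$G(m,\lambda)=a(\lambda)\int_0^1t^me^{-\lambda t}dt,\qquad a(\lambda)=\sum_{j<k}\frac{\lambda^{j+1}}{j!}.$$

Here $a(\lambda)\lesssim\lambda(1+\lambda)^{k-1}$, $a'(\lambda)\lesssim(1+\lambda)^{k-1}$ and $\int_0^1t^ke^{-\lambda t}dt\lesssim(1+\lambda)^{-k-1}$. Hence $G\lesssim\lambda(1+\lambda)^{-2}$ and $|\partial_\lambda G|\lesssim(1+\lambda)^{-1}$. The bound on the differences in $m$ follows from $t^{m-k}(1-t)\le1/(m-k+1)$. ∎

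Let $\bar F(v)$ be the average of $F$ over $B(v,r)$, and define

$$\mathcal E(\theta)=\frac1N\int\big(F(v)-\bar F(v)\big)\,G\big(W(v),\theta F(v)\big)dv.$$

**Lemma 4.** *For $\theta\le1$, $\|\Delta(\theta)-\mathcal E(\theta)\|\lesssim N^{-1/2}+\theta^{1/2}$. Consequently,*

$$\|\Delta(\theta)\|\lesssim N^{-1/2}+\theta^{s/(2d)}.\tag{14}$$

*Proof.* Write $\approx$ for equality up to an error of norm $\lesssim\sqrt N+N\sqrt\theta$. We have $\theta_i>\theta$ exactly when $W(U_i)-1<k$. By Lemma 2 with $g=\Phi$ and $z=0$, and then by (13),

$$N\Delta(\theta)\approx\int F\,\Phi(W,\theta F)=\int F\,G(W,\theta F)-\frac1\theta\int W\,G(W-1,\theta F).$$

Expanding the factor $W$ as a sum of indicators gives

$$\frac1\theta\int W\,G(W-1,\theta F)=\frac1\theta\int_{|z|\le r}\sum_iG\big(W(U_i+z)-1,\theta F(U_i+z)\big)dz.$$

Apply Lemma 2 with $g=G$ for each $z$, and average using Minkowski's inequality. The right side is $\approx\int\bar F\,G(W,\theta F)$, which proves the first claim.

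By (11), $\int|F-\bar F|\le3LNr^s$, so $|\mathcal E(\theta)|\lesssim\theta^{s/D}$. Both $\theta^{s/D}$ and $\theta^{1/2}$ are at most $\theta^{s/(2d)}$. ∎

For very small volumes we use a direct bound. By (10), $\mathbb P(\theta_i\le\theta)\lesssim N\theta$. Also $1-Q(\theta F)\le\theta F\lesssim N\theta$. Since $1-A_1$ and $1-A_2$ lie in $[0,1]$,

$$\|\Delta(\theta)\|\lesssim\sqrt{N\theta}.\tag{15}$$

### D. Large Balls

This is the only part of the proof that involves the range.

**Lemma 5.** *For $j=1,2$,*

$$\|A_j(\theta)\|\lesssim(n\theta)^{-\kappa}+N^{-1/2}\quad(1/n\le\theta\le1),\qquad\|A_j(\theta)\|\lesssim\theta^{-\kappa/4}\quad(\theta\ge1).$$

*Proof. The bounds for $A_1$.* Let $1/n\le\theta\le1$ and $t=1/(n\theta)\le1$. Call step $i$ *long* if $w(|X_{i+1}-X_i|)\le t$. Given the past, this has probability at most $t^\kappa\int w^{1-\kappa}$. By (7), the fraction of long steps has norm $\lesssim t^\kappa+N^{-1/2}$.

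The set $\{z:w(|z|)>t\}$ is empty or a ball of volume $\lesssim t^{\kappa-1}$. So the points $U_i$ whose steps are not long lie in $O(R_Nt^{\kappa-1})$ unit cubes of $\mathbb R^D$. Divide each of these into $O(1/\theta)$ cubes of diameter at most $r$. A small cube contains at most $k$ points with $\theta_i>\theta$. Thus

$$\|A_1(\theta)\|\lesssim t^\kappa+N^{-1/2}+\frac{t^{\kappa-1}}{n\theta}=2t^\kappa+N^{-1/2}.$$

Now let $\theta\ge1$. Since $w$ is monotone and integrable, $w(\rho)\lesssim\rho^{-d}$. So a step is longer than $\rho$ with probability at most $w(\rho)^\kappa\int w^{1-\kappa}\lesssim\rho^{-d\kappa}$. Each $i$ belongs to a block of $k+1$ consecutive indices in $\{1,\ldots,N\}$. If $\theta_i>\theta$, one of the $k+1$ steps starting in this block is longer than $r/(2k)$. Hence $\|A_1\|^2\le\mathbb EA_1\lesssim r^{-d\kappa}\lesssim\theta^{-\kappa/2}$.

*The bounds for $A_2$.* The function $F_i=\sum_{j\le i}f_j$ is $\mathcal F_{i-1}$-measurable. As $Q$ is decreasing, $Q(\theta F(U_i))\le\xi_i:=Q(\theta F_i(U_i))$. Using monotonicity again, and $\int_0^\infty Q=k$,

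$$\sum_i\mathbb E[\xi_i|\mathcal F_{i-1}]=\int\sum_if_i\,Q(\theta F_i)\le\int\!\!\int_0^{F(u)}Q(\theta a)\,da\,du\le\int\min\Big(F,\frac k\theta\Big)\lesssim\theta^{-\kappa}\int F^{1-\kappa}.$$

Let $N_z$ be the number of states among $X_0,\ldots,X_{N-1}$ in $z+[0,1)^d$. At most $2R_N$ of these numbers are nonzero. For $\ell=1$,

$$F(x)\le\sum_zN_z\,w\big((|x-z|-\sqrt d)_+\big),$$

and for $\ell=2$ there is an additional factor $w(|x-y|)$. By subadditivity and concavity of $a\mapsto a^{1-\kappa}$,

$$\int F^{1-\kappa}\lesssim\sum_zN_z^{1-\kappa}\lesssim R_N^\kappa N^{1-\kappa}.$$

The first bound follows from (7) and $\|R_N^\kappa\|\le\|R_N\|^\kappa$. The second follows from $\|A_2\|^2\le\mathbb EA_2\lesssim\theta^{-\kappa}$. ∎

### E. Completion of the Proof

Let $\theta_0=n^{-2d\gamma/s}\in[1/n,1]$. Then $\theta_0^{s/(2d)}=(n\theta_0)^{-\kappa}=n^{-\gamma}$. We split the integral in (9) into five parts.

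| Interval | Bound used | Contribution, up to a constant |
|---|---|---|
| $(0,N^{-2}]$ | (15) | $N^{-1/2}$ |
| $[N^{-2},\theta_0]$ | (14) | $n^{-\gamma}+N^{-1/2}\ln N$ |
| $[\theta_0,1]$ | Lemma 5 | $n^{-\gamma}+N^{-1/2}\ln N$ |
| $[1,n^4]$ | $A_j(\theta)\le A_j(1)$ and Lemma 5 | $(n^{-\kappa}+N^{-1/2})\ln n$ |
| $[n^4,\infty)$ | Lemma 5 | $n^{-\kappa}$ |

Since $\gamma<\kappa$, $\gamma\le1/3$ and $n\le N$, each contribution is $\lesssim n^{-\gamma}$. Together with (8), this proves (5). The last statement of the theorem follows because $R_N/N\le1$. ∎

## Appendix B: Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound we use two priors with matching moments, as in [4], [16]. In this appendix, $n=N/R$ and $\eta(v)=-v\ln v$.

We need the following known fact. For every $K\ge1$, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $K$ such that

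$$\Big|\int\eta\,d\nu_0-\int\eta\,d\nu_1\Big|\ge c_0K^{-2},\tag{16}$$

where $c_0>0$ is absolute. Indeed, by duality the largest such difference is twice the error of the best uniform approximation of $\eta$ on $[0,1]$ by polynomials of degree $K$. That error is of order $K^{-2}$; see [16] and [17, Sec. 7.5.4].

### A. Construction

Choose an even $M$ with $R/2\le M\le R$. Let $C_1,\ldots,C_M$ be the cubes $2ae_1+[0,1)^d$, where $e_1$ is the first coordinate vector and $a$ runs through

$$0,2,\ldots,M-2,M-1,M-3,\ldots,1.$$

Let $S$ be their union. The chain starts in $C_M$ and visits the cubes in cyclic order. Its steps have length at most $4+\sqrt d$, and $R_N\le R$.

Identify each cube with $[0,1)^d$. From $C_j$ with $j$ even, the next state is uniform in the next cube. From $x\in C_j$ with $j$ odd, it has a pdf $q_j(x,\cdot)$, which we now define.

Put $\delta=1/(3\lceil(10n)^{1/(s+2d)}\rceil)$, so that $10n\delta^{s+2d}\le1$. Divide $[0,1)^{2d}$ into cells of side $\delta$. For each of the $\delta^{-2d}/3$ cells $c\subset\{y_1<1/3\}$, let $c'$ and $c''$ be its translates by $1/3$ and $2/3$ in the coordinate $y_1$. Fix a nonzero Lipschitz function $\phi:\mathbb R^{2d}\to[0,1]$ that vanishes outside $(0,1)^{2d}$, and let $\phi_c$ be its copy rescaled to $c$. For parameters $V_{jc}\in[0,1]$, set

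$$q_j=\begin{cases}\delta^sV_{jc}\,\phi_c&\text{on }c,\\ \delta^s(2-V_{jc})\,\phi_{c'}&\text{on }c',\\ 3-2\delta^s\phi_{c''}&\text{on }c''.\end{cases}$$

Each $q_j(x,\cdot)$ is a pdf bounded by $3$. The function $q_j$ is three times the indicator of a box, plus an $s$-Hölder function whose constant depends only on $d$ and $\phi$. Distinct cubes $C_j$ are at distance at least one. Hence the chain belongs to $\mathcal P_{N,R}$ when $L$ is large enough.

Let $K=\max\{K_0,\lceil\min(5n,\ln N)\rceil\}$, where $K_0$ is an absolute constant chosen below. Under hypothesis $\sigma\in\{0,1\}$, draw the $V_{jc}$ independently from $\nu_\sigma$.

### B. The Hypotheses Are Hard to Distinguish

Given $V$, the pairs $(X_1,X_2),(X_3,X_4),\ldots$ are independent, and a pair starting in $C_j$ has pdf $q_j$. We give the estimator the first $\lceil(N+1)/2\rceil\le N$ pairs. At most $\lceil(N+1)/M\rceil\le5n$ of them start in any one cube.

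Let $N_{jc}$ count the pairs that start in $C_j$ and fall in $c\cup c'$. Up to a factor free of $V$, the likelihood is a product over $(j,c)$ of polynomials in $V_{jc}$ of degree at most $N_{jc}$. So the two mixture densities coincide on the event that every $N_{jc}\le K$.

If $K\ge5n$, this event is certain. Otherwise $K\ge\ln N$. For every $V$, the set $c\cup c'$ has probability at most $2\delta^{s+2d}$ under $q_j$. The probability that some pair shares its set with $K$ others is thus at most

$$N\frac{(5n)^K}{K!}\big(2\delta^{s+2d}\big)^K\le\frac{e^K}{K!}.$$

For large $N$, the total variation distance between the two mixtures is therefore at most $1/2$.

### C. The Targets Are Separated

Let $\Psi(v)=\eta(v)+\eta(2-v)$. Since $\eta(av)+\eta(a(2-v))=a\Psi(v)+2\eta(a)$,

$$h(q_j)=h_*+\delta^{s+2d}\Big(\int\phi\Big)\sum_c\Psi(V_{jc}),$$

where $h_*$ does not depend on $V$.

Given $V$, the terms of (1) with even $i$ vanish. Those with odd $i$ are independent, lie in $[-\ln3,0]$, and have means $h(q_j)$. Let $n_j\le5n$ be the number of them that belong to $C_j$, so that $\sum_jn_j=\lceil N/2\rceil$. Under either hypothesis,

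$$\mathrm{Var}(H_N)\lesssim\frac1N+\sum_j\Big(\frac{n_j}N\Big)^2\delta^{2s+2d}\lesssim\frac1N.\tag{17}$$

On $[0,1]$, the function $\eta(2-v)$ differs from its Taylor polynomial of degree $K$ at zero by at most $2^{1-K}$. By (16), the means of $\Psi$ under $\nu_0$ and $\nu_1$ differ by at least $c_0K^{-2}-2^{2-K}$. This is at least $c_0K^{-2}/2$ if $K_0$ is large enough. Hence the means $\mu_0,\mu_1$ of $H_N$ satisfy

$$|\mu_0-\mu_1|\gtrsim\delta^sK^{-2}\gtrsim n^{-\frac s{s+2d}}\min\{n,\ln N\}^{-2}.\tag{18}$$

For any estimator, $(\hat H-\mu_0)^2+(\hat H-\mu_1)^2\ge(\mu_0-\mu_1)^2/2$. Integrate this against the minimum of the two mixture densities, which has mass at least $1/2$. We obtain $\max_\sigma\mathbb E_\sigma(\hat H-\mu_\sigma)^2\ge(\mu_0-\mu_1)^2/8$.

By (17), replacing $\mu_\sigma$ with $H_N$ changes the root mean square error by $O(N^{-1/2})$. This is negligible uniformly in $R$, because the right side of (18) is at least $N^{-1/3}(\ln N)^{-2}$. The worst case risk is at least the risk under either prior, which proves (6). ∎

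## Appendix C: Proofs for Section V

### A. Proof of Corollary 1

We use the standard comparison between the range and the Green function. For a unit lattice cube $C$, the strong Markov property at the first visit gives

$$\Gamma_N\,\mathbb P(X_i\in C\text{ for some }1\le i\le N)\le\sum_{i=1}^{2N}\mathbb P(\mathrm{dist}(X_i,C)\le1).$$

Summing over $C$ gives $\mathbb ER_N\le\rho$ for every initial distribution, where $1\le\rho\lesssim N/\Gamma_N$.

Let $I_i$ indicate that $X_i$ is the first of $X_1,\ldots,X_N$ in its cube. Let $R_i'$ be the number of cubes visited by $X_{i+1},\ldots,X_{i+N}$. Then $R_N^2\le2\sum_iI_i(1+R_i')$, so the Markov property gives $\mathbb ER_N^2\le2\rho(1+\rho)$. Thus $n\gtrsim\Gamma_N$, and Theorem 1 applies with $H_N=h(q)$. For a recurrent walk, $\Gamma_N\to\infty$. ∎

### B. Proof of Corollary 2

Since $S$ is bounded, we may take $\kappa=1$, and $n\gtrsim N$. The function $g(x)=h(p(x,\cdot))-\bar h$ is bounded and has stationary mean zero. By submultiplicativity of the total variation distance, $|\mathbb E[g(X_{i+j})|X_i]|\lesssim2^{-\lfloor j/\tau\rfloor}$. Summing over $i$ and $j$ gives $\mathbb E(H_N-\bar h)^2\lesssim\tau/N$. Theorem 1 completes the proof. ∎

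### C. Proof of Theorem 3

A Lipschitz kernel on $S\times S$ is bounded. Together with the surface area condition, this gives Assumption 1 with $s=\kappa=1$. The bound $p\ge f_L$ is Doeblin's condition, so $\tau\lesssim1$ and $\|H_N-\bar h\|\lesssim N^{-1/2}$. By (8), it suffices to show that

$$\|T_\ell\|\lesssim N^{-1/(2d)}+N^{-1/2}\ln N.$$

We may assume that $N$ is large, since Theorem 1 covers bounded $N$.

Let $\Omega=S^\ell$. The pdfs $f_i$ and $b_i$ vanish outside $\Omega$ and lie between two positive constants on $\Omega$. The $f_i$ are uniformly Lipschitz on $\Omega$. Also $\mathrm{vol}(B(v,r)\cap\Omega)\gtrsim\theta$ for $v\in\Omega$ and $\theta\le1$.

Fix $i$, and consider the $U_j$ with $1\le j\le N$, $j$ divisible by three and $|j-i|>2$. There are at least $N/3-3$ of them. Given all other states, which include those of $U_i$, they are independent with pdfs $b_j$. A binomial tail bound gives a constant $c>0$ such that, for $v\in\Omega$ and $\theta\le1$,

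$$\mathbb P(\theta_i>\theta)+\mathbb P(W(v)<k)\lesssim e^{-cN\theta}.\tag{19}$$

Since $F\gtrsim N$ on $\Omega$, we also have $A_2(\theta)\lesssim e^{-cN\theta}$ after decreasing $c$.

Put $\theta_0=2\ln N/(cN)$. By (19), monotonicity and Lemma 5, $\|A_j(\theta)\|\lesssim\min(N^{-1},\theta^{-1/4})$ for $\theta\ge\theta_0$. These volumes contribute $O(N^{-1}\ln N)$ to (9). By (15), the volumes below $N^{-2}$ contribute $O(N^{-1/2})$.

On $[N^{-2},\theta_0]$ we use the first claim of Lemma 4. Its error terms contribute $O(N^{-1/2}\ln N)$, so it remains to bound $\mathcal E(\theta)$. The integrand of $\mathcal E(\theta)$ vanishes outside $\Omega$, because $G(m,0)=0$. For $v\in\Omega$,

$$\frac1N|F(v)-\bar F(v)|\lesssim r+\frac{\mathrm{vol}(B(v,r)\setminus\Omega)}\theta.$$

The right side is deterministic, and its integral over $\Omega$ is $O(r)$ by the surface area condition. By Lemma 3 and (19), $\|G(W(v),\theta F(v))\|\lesssim\min(1,1/(N\theta))$. Since $r\lesssim\theta^{1/(2d)}$, Minkowski's inequality gives

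$$\int_0^{\theta_0}\|\mathcal E(\theta)\|\frac{d\theta}\theta\lesssim\int_0^\infty\theta^{\frac1{2d}}\min\Big(1,\frac1{N\theta}\Big)\frac{d\theta}\theta\lesssim N^{-\frac1{2d}}.\qquad∎$$
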